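# An exact solution of the language test for automated topic classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topic models are commonly fitted by expectation–maximization (EM) from a random start. Lancichinetti *et al.* observed that this can fail even when the topics are languages with no words in common. We solve the dynamics of this test for probabilistic latent semantic analysis and for the mixture of unigrams, started from a small random perturbation. The texts within each language are arbitrary. With $K$ languages of comparable size and lexical diversity, EM permanently merges a positive fraction of them as $K$ grows. Polynomially many restarts do not produce a correct fit, even with $K\operatorname{polylog}K$ topics. For equally diverse languages, $K^{a}$ topics suffice when $a>64/49$, and this exponent is sharp for the mixture of unigrams on long documents. In that limit, EM with exactly $K$ topics finds $62.1\%$ of the languages. The proofs identify EM with an auction whose prices stop moving too early.

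---

A topic classification is useful only if it reflects the documents rather than the random seed. Probabilistic latent semantic analysis (PLSA) [1] and latent Dirichlet allocation (LDA) [2] are fitted by climbing a non-concave likelihood, so this cannot be taken for granted. The usual safeguards are to restart many times and to ask for more topics than one expects to find.

Lancichinetti *et al.* [3] proposed an elementary check. Write each document in one of $K$ languages with disjoint vocabularies. The languages are then the connected components of the word network. Standard optimizers nevertheless split some languages and merged others. The authors attributed this to a rough likelihood landscape, but noted that roughness alone does not settle the matter, because the correct model might still have a large basin of attraction. They estimated that basin numerically.

Existing theory does not give its size. Guarantees for variational inference in topic models assume an informative start [4]. For Gaussian mixtures, bad local optima have a split-and-merge structure [5], and Jin *et al.* constructed a special mixture on which EM fails with high probability [6]. On the other hand, about $K\log K$ components seeded from the data suffice for well-separated Gaussians [7, 8].

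Here we follow EM on the language test from its random start to infinite time. To our knowledge, this is the first such analysis for a topic model with arbitrarily many topics. The failure turns out to need no special construction, and it survives both of the usual safeguards.

## 1. A random start loses a finite fraction of the languages

Take any corpus, and link each word to the documents that contain it. We call the $K$ connected components *languages*. Let $p_k$ be the fraction of tokens in language $k$, let $f_k$ be its word frequencies, and let $\sigma_k^2=\sum_w f_k(w)^2$. The corpus is *$R$-regular* if $p_k\le Rp_l$ and $\sigma_k\le R\sigma_l$ for all $k,l$. No generative model is assumed.

We fit $T\ge K$ topics by EM, using one of two models (see Methods).

- **PLSA**, whose objective is that of non-negative matrix factorization with Kullback–Leibler loss [9].
- **The mixture of unigrams** with learned weights, on documents of a common length $L\ge2$. This is the small-concentration limit of asymmetric LDA considered in [3].

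The start has uniform topic weights and $p(w|j)\propto e^{\varepsilon\zeta_{wj}}$, with independent standard Gaussians $\zeta_{wj}$. **All statements hold for every sufficiently small $\varepsilon$, where the threshold may depend on the corpus and on $T$.**

Write $p(k|j)$ for the probability that topic $j$ gives to the vocabulary of language $k$. We consider two outcomes as the iterations go to infinity.

- Language $k$ is *found* if $p(k|j)\to1$ for some topic $j$.
- Languages $k$ and $l$ are *merged* if there is a topic $j_0$ such that $p(k|j)\to0$ and $p(l|j)\to0$ for all $j\ne j_0$.

In the second case topic $j_0$ receives all tokens of both languages, and neither language is found.

**Theorem 1.** *Fix $R$ and the model (including $L$ for the mixture). The following hold on every $R$-regular corpus with $K$ large enough.*

*(a) There is $C$ such that, for every $\delta>0$, there is $c>0$ with this property. If $T\le K^{1+1/C}$, then with probability at least $1-\delta$, at least $cK(K/T)^C$ languages are merged.*

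*(b) For every $A$ there is $a>0$ such that, if $T\le K^{1+a}$, some languages are merged with probability at least $1-K^{-A}$.*

Thus any constant multiple of the correct number of topics still loses a positive fraction of the languages. For $T=K^{1+o(1)}$, the probability of a correct run is smaller than every power of $K$. This includes an infinite corpus drawn from the mixture of unigrams itself, where the generative model is a global maximum of the likelihood.

## 2. The number of extra topics needed

The accuracy can depend periodically on $\log\varepsilon$. For the sharp results on long documents we average over one period. We say that the start has *random scale* if $\log\varepsilon$ is uniform on $[\log(\varepsilon_0/L),\log\varepsilon_0]$, with $\varepsilon_0$ sufficiently small.

**Theorem 2.** *Let $K\to\infty$ along $R$-regular corpora with $\max_k\sigma_k/\min_k\sigma_k\to1$, and let $T=\lceil K^a\rceil$.*

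*(a) If $a>64/49$, both models find every language with probability $1-o(1)$.*

*(b) If $1<a<64/49$, the mixture of unigrams with a start of random scale merges some languages with probability at least $1-C_a/\log L-o(1)$.*

We can also compute the accuracy when the number of topics is correct.

**Theorem 3.** *Fit the mixture of unigrams with $T=K$ and a start of random scale to $R$-regular corpora with equal $\sigma_k$. As $L\to\infty$ and then $K\to\infty$, the expected fraction of languages found tends to*
$$1-q+qe^{-q}=0.6208\ldots,\qquad q=\frac{e}{e+1}.$$

## 3. EM as an auction

Let $n_{kj}$ be the share of language $k$ assigned to topic $j$, and let $W_j=\sum_kp_kn_{kj}$. If all tokens within each language are treated alike, one EM step is
$$n'_{kj}\propto n_{kj}^{\lambda}W_j^{1-\lambda},\tag{1}$$
normalized over $j$. Here $\lambda=2$ for PLSA and $\lambda=L$ for the mixture. Differences between languages grow faster than all other perturbations, so a small start follows Eq. (1).

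The start defines independent Gaussian *bids*
$$\xi_{kj}=\sigma^{-1}\sum_wf_k(w)\zeta_{wj},\qquad\sigma=\max_k\sigma_k,$$
with standard deviations in $[1/R,1]$. Put $\theta=1-1/\lambda$. Substitution shows that Eq. (1) is solved by
$$n^t_{kj}=e^{\beta_t(\xi_{kj}-\pi^t_j-v^t_k)},\qquad\beta_t=\lambda^t\beta_0,\qquad\pi_j^{t+1}=\pi_j^t+\frac{\theta}{\beta_t}\log(TW_j^t),\tag{2}$$
where $v_k^t$ normalizes row $k$. The initial conditions are $\pi^0_j=\bar\xi_j:=\sum_kp_k\xi_{kj}$, with $\beta_0=\varepsilon\sigma$ for PLSA and $\beta_0=\varepsilon\sigma L$ for the mixture.

Each language favors the topics for which its bid minus the *price* $\pi_j$ is largest, and crowded topics become more expensive. Suppose $T=K$ and $n^t$ tends to a permutation matrix. Prices and normalizers cancel when we compare the products of entries along two permutations. The limiting permutation must therefore maximize the total bid: to separate the languages, Eq. (1) has to solve exactly the assignment problem posed by its own random seed.

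It fails because the price steps decay geometrically. Two languages that strongly prefer the same topic stay there, since its price never rises enough to drive one of them away.

## 4. Conclusions

On the language test, the basin of attraction of the correct classification is smaller than every power of $K$. Extra topics help, but their number must grow as a power of $K$ strictly above one. The word network identifies the same languages in linear time. This gives a rigorous basis for the recommendation in [3] to initialize from that network.

Prices and annealing are classical tools for assignment problems [10–12]. Versions of EM and $k$-means that enforce cluster sizes exactly are studied in [13–15]. Our contribution is to show that ordinary EM runs an incomplete auction, and to determine its outcome. The freezing scale in our proofs is that of the random energy model [16]. The count in Theorem 3 is a Gaussian relative of a calculation on reduced assignment matrices [17].

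The results require disjoint vocabularies and a small start, and they are asymptotic in $K$. They do not cover variational inference or Gibbs sampling with positive Dirichlet parameters. For PLSA, we bound the exponent of the required number of topics between a constant above $1$ and $64/49$, but do not determine it.

## 5. Methods

Let $X(w,d)$ be the fraction of all tokens that are occurrences of word $w$ in document $d$. Documents may carry arbitrary positive weights, which covers infinite corpora of fixed document length.

EM maintains responsibilities $r_j(w,d)$. Denote their averages under $X$, given the word, given the document, and overall, by $\bar r_j(w)$, $\bar r_j(d)$ and $W_j$. The M-step sets $p(w|j)=X(w)\bar r_j(w)/W_j$. The next E-step gives
$$r_j'(w,d)\propto\frac{\bar r_j(w)\bar r_j(d)}{W_j}\quad\text{(PLSA)},\qquad r'_j(d)\propto W_j^{1-L}\prod_{w\in d}\bar r_j(w)\quad\text{(mixture)},\tag{3}$$
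where the product runs over the $L$ tokens of $d$. Both reduce to Eq. (1) when $r$ depends only on the language.

---

# Supplementary Information

## Outline

- Sec. S1 transfers conclusions from Eq. (2) to the actual algorithm.
- Sec. S2 controls the early and late stages of the auction.
- Secs. S3–S5 prove Theorems 1–3.

Rows are languages and columns are topics. From now on, $n^t$ denotes the solution (2). We write $\ell=\sqrt{2\log K}$, $\tau=T/K$ and $M_k=\max_j\xi_{kj}$. The norm $\|\cdot\|$ is the largest absolute entry.

## S1. From words to languages

**Lemma 1.** *Fix the corpus and $T$. There is $\rho>0$ such that, for every $M$ and all sufficiently small $\varepsilon$, the following holds. If $\|\zeta\|\le M$ and $n^t_{kj}\le\rho\,n^t_{mj}$ at some time with $\beta_t\le M$, then $p(k|j)\to0$ in the actual run.*

*Proof.* Constants in this proof may depend on the corpus and on $T$.

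*A small ratio stays small.* Let $\varrho_t$ be the maximum of $r^t_j$ on language $k$ divided by its minimum on language $m$. The normalizer in Eq. (3) is $p(w|d)/X(w)$ for PLSA, and $p(d)/\prod_{w\in d}X(w)$ for the mixture.

The log-likelihood is a positive combination of the non-positive numbers $\log p(w|d)$, or $\log p(d)$. It never decreases under EM, and its initial value is bounded below when $\varepsilon\|\zeta\|\le1$. Hence all normalizers stay between two positive constants, and Eq. (3) gives
$$\varrho_{t+1}\le\Gamma\varrho_t^\lambda$$
for some $\Gamma\ge1$. If ever $\varrho_t\le1/(2\Gamma)$, then $\varrho_t\to0$, and so $p(k|j)\le(p_k/p_m)\varrho_t\to0$. Take $\rho=1/(4\Gamma)$. It remains to show that $r^t/n^t\to1$ as $\varepsilon\to0$, uniformly while $\beta_t\le M$.

*The run follows Eq. (2).* Let $z_j=\log r_j-T^{-1}\sum_i\log r_i$, with norm $|z|^2=\sum_j\mathbb E_Xz_j^2$. In these coordinates EM is a composition of linear maps and log-sum-exp functions. It fixes $0$ and has bounded second derivatives.

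Let $P_w,P_d,P_0$ be the three averaging operators of Methods. The derivative at $0$ acts on each $z_j$ as
$$D=P_w+P_d-P_0\qquad\text{or}\qquad D=LP_dP_wP_d-(L-1)P_0 .$$
Both operators are self-adjoint, with spectrum in $[0,\lambda]$. An eigenvector for $\lambda$ must have mean zero and be a function of the word alone and of the document alone. By connectivity, this eigenspace consists of the mean-zero functions of the language. On its orthogonal complement, $D$ has norm $\kappa\lambda$ for some $\kappa<1$.

Let $\hat z^t$ be the coordinates of $n^t$. Our initial conditions make $\hat z^0$ the projection of $z^0$ on the top eigenspace. Both trajectories satisfy $|z^{t+1}|\le\lambda|z^t|+C|z^t|^2$, so both are $O(\beta_t)$ while $\beta_t\le M$. Therefore $E_t=|z^t-\hat z^t|/\beta_t$ obeys
$$E_t\le C\kappa^t+C\sum_{i<t}\beta_iE_i .$$
Since $\sum_{i\le t}\beta_i\le2M$, Gronwall's inequality gives $|z^t-\hat z^t|\le C'\sum_{i\le t}\beta_i\kappa^i$. This tends to zero uniformly as $\beta_0\to0$. ∎

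## S2. Early and late prices

Let $N_{kj}=e^{\beta\xi_{kj}}/\sum_ie^{\beta\xi_{ki}}$ be the shares at zero prices, and let $w_j=T\sum_kp_kN_{kj}$. The price update is
$$\Phi_\beta(\pi)_j=(1-\theta)\pi_j+\frac\theta\beta\log\sum_kTp_ke^{\beta(\xi_{kj}-v_k)},\qquad v_k=\frac1\beta\log\sum_ie^{\beta(\xi_{ki}-\pi_i)}.\tag{S1}$$
This map preserves order and commutes with adding constants. It is therefore non-expansive in $\|\cdot\|$ [18]. Also, $\Phi_\beta(0)_j=(\theta/\beta)\log w_j$.

**Lemma 2 (early stage).**

*(a) If $\beta_{t-1}\|\xi\|\le1$, then $\|\pi^t-\bar\xi\|\le C\beta_{t-1}\|\xi\|^2$, with $C$ absolute.*

*(b) For every $A\ge2$ there is $c_0\in(0,1)$ with the following property. Let $t_0$ be the first time with $\beta_t>c_0\ell$. If $T\le K^A$ and $K$ is large, then $\|\pi^{t_0}\|\le1/\ell$ with probability at least $1-K^{-A}$, uniformly in $\lambda\ge2$ and $\beta_0\le1/K$.*

*Proof.* At prices $\bar\xi$, the term linear in $\beta$ cancels in $TW_j$, so $TW_j=1+O(\beta^2\|\xi\|^2)$. Thus $\|\Phi_\beta(\bar\xi)-\bar\xi\|=O(\beta\|\xi\|^2)$. Non-expansiveness and a geometric sum give (a).

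For (b), we have $\|\xi\|\le\log K$ and $\|\bar\xi\|\le K^{-1/4}$, except with superpolynomially small probability. Part (a) then handles the steps with $\beta_t\le1/K$.

There remain $O(\log K)$ steps. Each increases $\|\pi\|$ by at most $\max_j|\log w_j|/\beta$. Jensen's inequality gives
$$|TN_{kj}-1|\le\frac1T\sum_i\left(e^{\beta|\xi_{kj}-\xi_{ki}|}-1\right).$$
The left side therefore has $L^q$ norm at most $C_q\beta e^{2q\beta^2}\le C_q\beta K^{4qc_0^2}$.

The variables $TN_{kj}-1$ are centered and independent over $k$, and $p_k\le R/K$. Choose $q>8(2A+1)$, and then $c_0$ with $4qc_0^2\le1/8$. By the Marcinkiewicz–Zygmund inequality, $w_j-1$ has $L^q$ norm $O(\beta K^{-3/8})$. Hence $|w_j-1|\le\beta K^{-1/4}$ except with probability $O(K^{-q/8})$. A union bound over columns and steps gives $\|\pi^{t_0}\|=O(K^{-1/4}\log K)$ with the required probability. ∎

For the late stage, define
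$$b_{kj}=\frac{p_kn_{kj}}{W_j},\qquad\Pi_k=\sum_jn_{kj}b_{kj}^{\lambda-1}\le1 .$$
Equations (1) and (2) give
$$n'_{kj}=\frac{n_{kj}b_{kj}^{\lambda-1}}{\Pi_k},\qquad v'_k=v_k+\frac{\log\left[(Tp_k)^{1-\lambda}\Pi_k\right]}{\lambda\beta}.\tag{S2}$$

**Lemma 3 (late stage).** *For any time $t_1$ there are $U_j\ge1$ with $\sum_jU_j=2T$ such that, for all $t\ge t_1$,*
$$\pi_j^t-\pi_j^{t_1}\le\frac{\log U_j}{\beta_{t_1}},\qquad-\frac{2\log T}{\beta_{t_1}}\le v_k^t-v_k^{t_1}\le\frac{\log R}{\beta_{t_1}}.$$

*Proof.* The weights $a_i=\theta\beta_{t_1}/\beta_i$, for $i\ge t_1$, sum to one. The first bound follows from Eq. (2) and Jensen's inequality, with $U_j=1+\sum_ia_iTW_j^i$. The upper bound on $v$ follows from Eq. (S2) and $Tp_k\ge1/R$.

Since $W_j\le1$, no price rises by more than $(\log T)/\beta_{t_1}$. Moreover, $0\le v_k^t-\max_j(\xi_{kj}-\pi_j^t)\le(\log T)/\beta_t$. Together these give the lower bound. ∎

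**Lemma 4 (which languages are found).** *Let $g>0$ and $\beta_{t_1}\ge1$. Suppose the languages are divided into two classes such that, for all $t\ge t_1$:*

- *each "served" language $m$ has a fixed topic $j$ with $n^t_{lj}\le e^{-g\beta_t}n^t_{mj}$ for all $l\ne m$;*
- *each "unserved" language $k$ has a fixed set $J_k$ with $n^t_{kj}\le e^{-g\beta_t}$ for all $j\notin J_k$.*

*Then every served language is found. So is every unserved language whose set is disjoint from the other sets. The required smallness of $\varepsilon$ depends only on the corpus, $T$, $g$, and upper bounds on $\beta_{t_1}$, $\|\zeta\|$ and $\|\pi^{t_1}\|$.*

*Proof.* Served languages are found by Lemma 1.

For a served $m$ and its topic $j$, we have $b^t_{mj}\ge(1+RKe^{-g\beta_t})^{-1}$. Since $n_{mj}\le1$, Eq. (S2) gives
$$\prod_{t\ge t_1}\Pi_m^t\ge n_{mj}^{t_1}\prod_{t\ge t_1}(b^t_{mj})^{\lambda-1}.$$
The right side is bounded below in terms of the listed quantities. Thus $\sum_t(1-\Pi^t_m)$ is bounded. For any $0<\eta<1/T$, we therefore reach within a bounded number of steps a time at which $e^{-g\beta_t}\le\eta$ and $\Pi_m\ge1-\eta$ for all served $m$.

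At that time, let $k$ be unserved with $J_k$ disjoint from the other sets. Choose $j$ with $n_{kj}\ge1/T$. Then $j\in J_k$, so $n_{lj}\le\eta$ for every other unserved $l$. For served $m$,
$$n_{mj}\,p_k/T\le n_{mj}(1-b_{mj})\le1-\Pi_m\le\eta .$$
For $\eta$ small enough, Lemma 1 gives $p(l|j)\to0$ for every $l\ne k$. ∎

## S3. Proof of Theorem 1

Here $K\le T\le K^2$. Fix $A\ge2$, and let $G$ be the event of Lemma 2(b). Fix $B\ge8R$, and let $t_1$ be the first time with $\beta_t\ge B\ell$. There are boundedly many steps from $t_0$ to $t_1$, all with $c_0\ell\le\beta\le\lambda B\ell$. Constants may depend on $\lambda,R,A,B$, but not on $K,T,\beta_0$.

### S3.1 The largest bids in a row

Define the gaps $y_{kj}=\ell(M_k-\xi_{kj})$, and let $\nu_k(y)=\#\{j:y_{kj}\le y\}$. Put $C_0=5R^2$. For large $K$,
$$\mathbb E\nu_k(y)\le e^{4Ry}+K^{-5}\qquad(y\ge0),\tag{S3}$$
$$\mathbb P(\nu_k(y)=1)\ge\tfrac12e^{-C_0y},\qquad\mathbb P\left(\nu_k(y)\ge\tfrac13e^{y/2}\right)\ge\tfrac18\qquad(0\le y\le\tfrac12\log K).\tag{S4}$$

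To prove these, standardize the row. A gap $y$ becomes a gap $z\in[y/\ell,Ry/\ell]$. Let $S$ be the standard Gaussian tail function. Its hazard rate $-S'/S$ lies between $x$ and $x_++1$.

Let $M'$ be the maximum of $T-1$ entries. Then $\mathbb ES(M')=1/T$ and $\mathbb P(M'>3\ell)\le TK^{-9}$. The first two bounds follow by applying the hazard estimate on $\{M'\le3\ell\}$ to
$$\mathbb E\nu_k(y)=T\,\mathbb ES(M'-z),\qquad\mathbb P(\nu_k(y)=1)=T\,\mathbb ES(M'+z).$$

For the last bound, let $S(u)=1/T$, so that $u\ge3\ell/4$. With probability at least $1/4$, no entry exceeds $u$. Given this, the number of entries in $(u-y/\ell,u]$ is binomial with mean at least $e^{y/2}-1$. It reaches the integer part of its mean with probability at least $1/2$. Since also $\nu_k\ge1$, the bound follows.

Integrating Eq. (S3) gives
$$\mathbb E\sum_je^{-By_{kj}}\le4.\tag{S5}$$

### S3.2 Prices during freezing

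Call a positive random vector $f$ *tame* if, for every real $q$, there is a constant $C_q$ with
$$\mathbb E\left[1_G\operatorname{avg}f^q\right]\le(2\tau)^{C_q}.$$
Averages are uniform over columns and weighted by $p_k$ over rows. By Hölder's inequality, products and bounded powers of tame vectors are tame.

**Lemma 5.** *The vector $w$ is tame for $c_0\ell\le\beta\le\lambda B\ell$. If also $\beta\ge B\ell$, then $(\max_kN_{kj})_j$ is tame.*

*Proof.* The sum $V_j=\sum_kN_{kj}$ has independent terms in $[0,1]$ and mean at most one, so its positive moments are bounded. Also $V_j/R\le w_j\le R\tau V_j$. It remains to bound negative moments.

Let $1\le H\le K^{c_0}$, $y=(\ell/2\beta)\log H$ and $\kappa=1/(4\lambda B)$. We claim that
$$\sum_j\min(1,HN_{kj})\ge\min\left(\sqrt H,\nu_k(y)\right).$$
If $\max_jN_{kj}\le H^{-1/2}$, each term is at least $\sqrt HN_{kj}$. Otherwise, each of the $\nu_k(y)$ largest entries contributes one. This proves the claim.

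By Eq. (S4), the right side has mean at least $H^\kappa/24$. Rows are independent, columns are exchangeable, and $1-e^{-x}\ge\frac12\min(1,x)$. Hence
$$\mathbb P(V_j\le1/H)\le e\,\mathbb Ee^{-HV_j}\le e\exp\left(-H^\kappa/48\tau\right).$$

If $\beta\ge B\ell$, Eq. (S5) gives $\max_jN_{kj}\ge1/64$ with probability at least $15/16$. By Eq. (S4), with probability at least $1/16$ the row then has at least $H^\kappa/3$ entries of size at least $1/(64\sqrt H)$. Thus
$$\mathbb P\left(\max_kN_{kj}<1/(64H)\right)\le\exp\left(-H^\kappa/48\tau\right).$$

Both tails are at most $C_m(\tau/H^\kappa)^m$ for every $m$. This bounds the contribution of $H\le K^{c_0}$ to any negative moment. For the remaining contribution, use Cauchy–Schwarz with $m$ large and the crude bound $\mathbb EN_{kj}^{-q}\le T^qe^{q^2\beta^2}=K^{O(1)}$ for $q\ge1$. ∎

If $f$ is a tame column vector and $h$ a tame row vector, then
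$$(Nf)_k=\sum_jN_{kj}f_j,\qquad(N^*h)_j=\sum_kTp_kN_{kj}h_k$$
are tame. Indeed, for $|q|\ge1$, Jensen's inequality gives
$$\operatorname{avg}(Nf)^q\le\operatorname{avg}(wf^q),\qquad\operatorname{avg}\left[w\,(N^*h/w)^q\right]\le\operatorname{avg}h^q,$$
and Lemma 5 with Cauchy–Schwarz removes the weights $w$.

With $h=Ne^{-\beta\pi}$, Eq. (S1) reads
$$e^{\beta\pi'}=e^{(1-\theta)\beta\pi}\,(N^*h^{-1})^\theta .$$
The vector $e^{\ell\pi^{t_0}}$ is tame by the definition of $G$. By induction, so is $e^{\ell\pi^{t_1}}$.

We also need each topic to have a language that is nearly willing to take it. Set
$$P_j=-\ell\max_m\left(\xi_{mj}-v_m^{t_1}\right).$$
At time $t_1$ we have $e^{\beta(\xi_{mj}-v_m)}=N_{mj}/h_m$. Choosing $m$ to maximize $N_{mj}$ gives
$$e^{\beta P_j/\ell}\le\frac{h_m}{N_{mj}}\le\frac{R\,(N^*h)_j}{(\max_kN_{kj})^2}.$$
So $e^{P}$ is bounded above by a tame vector.

### S3.3 Counting mergers

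Let $6\le x\le\frac12\log K$. Call a row *committed* to its highest-bid column if all its other gaps exceed $x$. Call a column a *trap* if at least two rows are committed to it. Call a column $j_0$ *spoiled* if any of the following holds:

1. $\ell\pi_{j_0}^{t_1}>x/6$;
2. $U_{j_0}>e^{Bx/6}$;
3. some row $k$ committed to $j_0$ has $P_j>y_{kj}/3$ for some $j\ne j_0$.

*An unspoiled trap merges its languages.* By Lemma 3, $\ell\pi^t_{j_0}\le x/3$ for all $t\ge t_1$. Let $k$ be committed to $j_0$, let $j\ne j_0$, and let $m$ attain the maximum defining $P_j$. From $v_k^t\ge M_k-\pi^t_{j_0}$ and Lemma 3,
$$\ell(\xi_{kj}-v_k^t)\le-y_{kj}+x/3,\qquad\ell(\xi_{mj}-v_m^t)\ge-y_{kj}/3-1 .$$
These differ by at least $x/3-1\ge1$, so $n^t_{kj}\le e^{-\beta_t/\ell}n^t_{mj}$. Lemma 1 gives $p(k|j)\to0$.

*There are many traps.* By Eq. (S4), the rows commit independently, each with probability at least $\frac12e^{-C_0x}$ and to a uniform column. Thinning to exactly this probability shows that the expected number of traps is at least
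$$\mu=\frac{Ke^{-2C_0x}}{20\tau}.$$
Occupancies of bins by independent balls are negatively associated, so the trap indicators obey Chernoff's bound [19]. There are at least $\mu/2$ traps, except with probability $e^{-\mu/8}$.

*Few columns are spoiled.* On $G$, tameness bounds the expected number of columns satisfying condition 1 by $T(2\tau)^Ce^{-Bx/6}$. At most $2Te^{-Bx/6}$ columns satisfy condition 2. The number satisfying condition 3 is at most
$$\sum_{k,j:\,y_{kj}>x}e^{2B(3P_j-y_{kj})}\le e^{-Bx}\sum_je^{6BP_j}\sum_ke^{-By_{kj}} .$$
The inner sum has independent terms in $[0,1]$ and mean at most $4$, by Eq. (S5). Its second moment is therefore bounded. By Cauchy–Schwarz, the expectation of the right side on $G$ is at most $T(2\tau)^Ce^{-Bx}$.

By Markov's inequality, at least $\mu/4$ traps are unspoiled, except with probability
$$K^{-A}+e^{-\mu/8}+(2\tau)^{C_1}e^{-(B/6-2C_0)x}.\tag{S6}$$
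The restriction $\|\zeta\|\le M$ in Lemma 1 costs arbitrarily little further probability.

For (a), take $A=2$, $B=12C_0+6$ and $x=C_1\log(2\tau)+\log(4/\delta)+6$, assuming $\delta<1$. Then $\mu=c'K\tau^{-2C_0C_1-1}$. With $C=4C_0C_1+2$ and $\tau\le K^{1/C}$, this $x$ is admissible and $\mu\to\infty$. The bound (S6) is below $\delta/2$ for large $K$.

For (b), use Lemma 2 with $A+2$ in place of $A$. Take $x=(\log K)/(8C_0)$, and choose $B$ with $B/6-2C_0\ge8C_0(A+2)$. For $\tau\le K^a$ with $a=\min(1/4,1/(2C_1))$, the bound (S6) is $o(K^{-A})$. ∎

## S4. Proof of Theorem 2

Write $a=s^2$. In this section, bids, prices, $v_k$ and $M_k$ are measured in units of $\ell$. A bid then exceeds $x\ge0$ with probability $K^{-x^2+o(1)}$. Put $\gamma_t=\beta_t/\ell$ and $e_k=(M_k-s)_+$.

Choose a small $\delta>0$, then a large $B$, then a small $\eta>0$. Let $t_0$ be as in Lemma 2(b), and let $t_1$ be the first time with $\gamma_t\ge B$. With probability $1-o(1)$ we have $\|\pi^{t_0}\|=o(1)$. Lemma 3 and the choice of $B$ give
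$$|v_k^t-v_k^{t_1}|\le\delta/10\qquad(t\ge t_1).\tag{S7}$$

### S4.1 Counting bids

Let $x$ range over non-negative multiples of $\eta$. Call column $j$ *clean for $k$* if its entries outside row $k$ are at most $1$ and, for each $x\le1$, at most $K^{1-x^2+\eta}$ of them exceed $x$. This event has probability $1-o(1)$ and is independent of row $k$.

With probability $1-o(1)$, all of the following hold.

- **(C1)** For $x\le s$, every row has at most $K^{s^2-x^2+\eta}$ entries above $x$.
- **(C2)** For $x\le1-\eta$, every column has at least $K^{1-x^2-\eta}$ entries above $x$ in rows with $e_m=0$.
- **(C3)** For $x\le s-\eta$, every row $k$ has at least $K^{s^2-x^2-\eta}$ entries above $x$ in columns clean for $k$.

Each count is a sum of independent indicators, with mean $K^{s^2-x^2+o(1)}$ or $K^{1-x^2+o(1)}$. Chernoff's bound and a union bound give the assertions.

### S4.2 Comparing the rows

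Let $v_*^t=\min_kv_k^t$. We claim that
$$v_k^t\le v_*^t+e_k+O(\eta)\qquad(t_0\le t\le t_1).\tag{S8}$$
We use induction over these boundedly many times.

In the log-sum-exp expressions of Eq. (S1), $K^u$ terms of size $x$ contribute $x+u/(2\gamma)$. Define
$$\varphi(\gamma)=\max_{0\le x\le1}\left[x+\frac{1-x^2}{2\gamma}\right].$$
For $t_0\le i<t$, consider the log-sum-exp of $\xi_{mj}-v_m^i$ over $m$. By (C2) and the induction hypothesis, for every $k$ it is at least
$$\max(\varphi(\gamma_i),\xi_{kj}-e_k)-v_*^i-O(\eta).$$
If $j$ is clean for $l$, it is at most $\max(\varphi(\gamma_i),\xi_{lj})-v_*^i+O(\eta)$.

Now set
$$F(x)=\sum_{i=t_0}^{t-1}\theta(1-\theta)^{t-1-i}\left[\frac{s^2-1}{2\gamma_i}+\max(\varphi(\gamma_i),x)-v_*^i\right],$$
which is zero when $t=t_0$. Unrolling Eq. (S1) gives $\pi_j^t\ge F(\xi_{kj}-e_k)-O(\eta)$ for all $j,k$. It also gives $\pi_j^t\le F(\xi_{lj})+O(\eta)$ when $j$ is clean for $l$.

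The function $x-F(x)$ is non-decreasing and 1-Lipschitz. Let
$$V=\max_{0\le x\le s}\left[x-F(x)+\frac{s^2-x^2}{2\gamma_t}\right].$$
Since $\xi_{kj}-e_k\le\min(\xi_{kj},s)$, (C1) gives $v_k^t\le e_k+V+O(\eta)$. By (C3), $v_l^t\ge V-O(\eta)$ for every $l$. This proves Eq. (S8).

### S4.3 Above the threshold

Let $s>8/7$. Call $k$ served if $v_k^{t_1}-v_*^{t_1}\le s-1-\delta$, and unserved otherwise. We check the hypotheses of Lemma 4.

A served row $k$ has a clean column $j$ with $\xi_{kj}\ge s-2\eta$, by (C3). By Eq. (S7),
$$(\xi_{kj}-v_k^t)-(\xi_{lj}-v_l^t)\ge\delta/2\qquad(l\ne k,\ t\ge t_1).$$

An unserved row has $M_k\ge2s-1-2\delta$, by Eq. (S8). Since $n_{mj}\le1$, (C2) and Eqs. (S7)–(S8) give
$$\pi_j^t\ge\max_m(\xi_{mj}-v_m^t)\ge1-v_*^{t_1}-\delta/2 .$$
For unserved $k$, it follows that $\xi_{kj}-\pi^t_j-v^t_k\le-\delta$ outside the set $J_k=\{j:\xi_{kj}\ge s-3\delta\}$.

For fixed $k$ and $j$, the probability that both $M_k\ge2s-1-2\delta$ and $\xi_{kj}\ge s-3\delta$ is at most $K^{-(2s-1)^2+O(\delta)}$. This holds whether or not the maximum is attained at $j$. The probability that the sets of two unserved rows intersect is therefore at most
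$$K^2T\,K^{-2(2s-1)^2+O(\delta)}+o(1)=K^{s(8-7s)+O(\delta)}+o(1).$$
This tends to zero for small $\delta$.

Finally, each step increases $\|\pi\|$ by at most $2\|\xi\|$, so $\|\pi^{t_1}\|$ is bounded independently of $\varepsilon$. Lemma 4 shows that every language is found. This proves (a).

### S4.4 Below the threshold

Let $1<s<8/7$. With random scale, $\log\gamma_{t_0}$ is uniform on an interval of length $\log L$ starting at $\log c_0$. Thus $t_1=t_0$, except with probability at most $\log(B/c_0)/\log L$. In that case Eq. (S7) gives $|v_k^t-M_k|\le\delta/5$ for all $t\ge t_1$.

Call a row *extreme* if one of its bids exceeds $2s-1+\delta$ and all the others are at most $s$. Let $k$ be extreme, and let $j$ be any of those other columns. Then $\xi_{kj}-v_k^t\le1-s-4\delta/5$. By (C2), some row $m$ has $\xi_{mj}-v_m^t\ge1-s-2\eta-\delta/5$. Lemma 1 gives $p(k|j)\to0$. Two extreme rows with their large bid in the same column are therefore merged.

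With probability $1-o(1)$ there are $K^{1+s^2-(2s-1+\delta)^2+o(1)}$ extreme rows. Their columns are independent and uniform. Since $s(8-7s)>0$, for small $\delta$ this number exceeds $\sqrt T$ by a power of $K$. By the birthday bound, two of the columns coincide with probability $1-o(1)$. This proves (b). ∎

## S5. Proof of Theorem 3

### S5.1 Long documents

Fix $K$ and $\delta>0$. As $L\to\infty$, with probability tending to one no $\beta_t$ lies in $[\delta,1/\delta]$. Let $t_1$ be the first time with $\beta_t>\delta$. When $\delta\|\xi\|\le1$, Lemmas 2(a) and 3 give, for all $t\ge t_1$,
$$v_k^t=\max_j(\xi_{kj}-\bar\xi_j)+O\left(\delta\|\xi\|^2+\delta\log(RK)\right).$$
Ties have probability zero. Letting $\delta\to0$, the comparisons between rows in each column are therefore decided by the gaps of the matrix $(\xi_{kj}-\bar\xi_j)$.

Each row *claims* the column of its maximum. Each unclaimed column *serves* the row whose gap in that column is smallest. Lemma 4 applies, with $J_k$ the column claimed by $k$. By Lemma 1, two unserved rows that claim the same column are merged.

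Hence, with probability tending to one, a language is missed exactly when it is unserved and shares its claim with another unserved language.

### S5.2 Many languages

First ignore $\bar\xi$. Condition on the row maxima and their positions. The positions are uniform and independent of the maxima, so $(1/e+o(1))K$ columns are unclaimed.

The variables $Z_k=KS(M_k)$, with $S$ the Gaussian tail, are independent. They converge to unit exponentials, in law and in mean. In an unclaimed column the gaps $y_{kj}$ are independent. Since the hazard rate at a typical maximum is $(1+o(1))\ell$,
$$K\,\mathbb P(y_{kj}\le y\mid M_k)=K\,\frac{S(M_k-y/\ell)-S(M_k)}{1-S(M_k)}=Z_k(e^y-1)+o(1).$$
This holds in probability, locally uniformly in $y$, and also for the derivative in $y$. Atypical rows contribute negligibly to the sum over $k$. Indeed, with high probability all maxima lie in $[0,3\ell]$, where the left side is at most $2Z_ke^{4y}$.

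The gaps in an unclaimed column thus converge to a Poisson process with intensity $e^y\,dy$ on $[0,\infty)$. Let $Q_k$ be the conditional probability that the column serves row $k$. Then
$$KQ_k\ge Z_k\int_0^\infty e^ye^{-(e^y-1)}\,dy-o(1)=Z_k-o(1)$$
in probability. Since $\sum_kQ_k=1$ and $\mathbb EZ_k\to1$, it follows that $KQ_k-Z_k\to0$ in probability.

Unclaimed columns choose independently. In the limit, any fixed number of rows are therefore unserved independently, each with probability
$$q=\mathbb Ee^{-Z/e}=\frac e{e+1}.$$
The number of other rows sharing a given row's claim tends to Poisson$(1)$. The number of unserved ones among them tends to Poisson$(q)$. A language is thus missed with limiting probability $q(1-e^{-q})$.

Finally, restore $\bar\xi$. With high probability $\|\bar\xi\|\le K^{-1/4}$, so all gaps change by $o(1)$. By Eq. (S3), only $o(K)$ claims change. By continuity of the limiting Poisson process, only $o(K)$ unclaimed columns change the row they serve. Each change alters the number of missed languages by a bounded amount. The expected fraction found therefore tends to $1-q+qe^{-q}$. ∎

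## References

1. T. Hofmann, Probabilistic latent semantic analysis, *Proc. UAI* (1999).
2. D. M. Blei, A. Y. Ng and M. I. Jordan, Latent Dirichlet allocation, *J. Mach. Learn. Res.* **3** (2003).
3. A. Lancichinetti, M. I. Sirer, J. X. Wang, D. Acuna, K. Körding and L. A. N. Amaral, A high-reproducibility and high-accuracy method for automated topic classification, arXiv:1402.0422.
4. P. Awasthi and A. Risteski, On some provably correct cases of variational inference for topic models, arXiv:1503.06567.
5. Y. Chen, D. Song, X. Xi and Y. Zhang, Local minima structures in Gaussian mixture models, arXiv:2009.13040.
6. C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan, Local maxima in the likelihood of Gaussian mixture models, *NeurIPS* (2016).
7. S. Dasgupta and L. Schulman, A probabilistic analysis of EM for mixtures of separated, spherical Gaussians, *J. Mach. Learn. Res.* **8** (2007).
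8. M. Zhou, W. Xu, M. Fazel and S. S. Du, Global convergence of gradient EM for over-parameterized Gaussian mixtures, arXiv:2506.06584.
9. E. Gaussier and C. Goutte, Relation between PLSA and NMF and implications, *Proc. SIGIR* (2005).
10. D. P. Bertsekas, The auction algorithm, *Ann. Oper. Res.* **14** (1988).
11. J. J. Kosowsky and A. L. Yuille, The invisible hand algorithm, *Neural Networks* **7** (1994).
12. M. Sharify, S. Gaubert and L. Grigori, Solution of the optimal assignment problem by diagonal scaling algorithms, arXiv:1104.3830.
13. G. Mena, A. Nejatbakhsh, E. Varol and J. Niles-Weed, Sinkhorn EM, arXiv:2006.16548.
14. G. Mena, On model-based clustering with entropic optimal transport, arXiv:2605.03240.
15. W. Luo and D. G. Mixon, BalLOT: Balanced $k$-means clustering with optimal transport, arXiv:2512.05926.
16. B. Derrida, Random-energy model, *Phys. Rev. B* **24** (1981).
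17. W. M. Nawijn and B. Dorhout, On the expected number of assignments in reduced matrices for the linear assignment problem, *Oper. Res. Lett.* **8** (1989).
18. M. G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, *Proc. Amer. Math. Soc.* **78** (1980).
19. D. Dubhashi and D. Ranjan, Balls and bins: a study in negative dependence, *Random Struct. Algorithms* **13** (1998).
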